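\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\avg}{\operatorname{avg}}

\title{Differentially Private Gradient Tracking over Directed Graphs\\ with the Exact Asymptotic Minimax Error for Nonconvex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, with its exact leading constant, the error that pure local differential privacy forces on distributed nonconvex optimization. There are $n$ agents on directed graphs with spanning trees. Agent $i$ holds $D$ samples and has a total privacy budget $\varepsilon_i$. We show that the minimax mean square gradient norm is
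\[
(1+o(1))\,\frac{C^2}{n^2D^2}\sum_{i=1}^nV_d(\varepsilon_i)\qquad(D\to\infty),
\]
where $C$ is the $\ell_1$-sensitivity of a sampled gradient and $V_d(\varepsilon)\le 2d/\varepsilon^2$ is the least power of an $\varepsilon$-private additive noise in $\R^d$. The objective may have saddle points and spurious local minima. It only has to satisfy a {\L}ojasiewicz-type condition with an exponent $q>1$, and the result is false for $q=1$. One gradient-tracking scheme attains this error without knowing the parameters of the condition. Under the Polyak-{\L}ojasiewicz condition, a second scheme approaches it at an exponential rate. For comparison, the error bounds of Chen, Wang and Zhang in this setting are of order $1/D$ at best.
\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize the average of their local objectives by exchanging messages with their neighbors. Gradient tracking does this by maintaining an estimate of the global gradient and updating it with local gradient increments. Its push-pull form works over two directed graphs whose spanning trees have a common root \cite{pushpull}.

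The messages reveal information about the local data, and differential privacy \cite{DR} is the usual way to limit it. Finite cumulative budgets for gradient tracking are known for strongly convex deterministic objectives \cite{Ding,MQL} and for streaming data \cite{CW}. Chen, Wang and Zhang \cite{CWZ} treat stored datasets, nonconvex objectives and directed graphs. Their main result is that convergence and a finite cumulative budget hold simultaneously. Under the Polyak-{\L}ojasiewicz (PL) condition they give polynomial and exponential rates in the number $K$ of iterations, and the oracle complexity $O(\varphi^{-1}\ln\varphi^{-1})$ for accuracy $\varphi$. Without it they give no rate. Each of their iterations uses $m_K$ distinct samples, so $m_K\le D$, and the bounds in \cite[Ths.~2, 3]{CWZ} are at least of order $1/m_K$. Hence they certify an error of order $1/D$ at best.

Better dependence on $D$ is known under weaker notions of privacy. Lowy, Ghafelebashi and Razaviyayn \cite{LGR} obtain $\widetilde O(D^{-2})$ for PL objectives under approximate local privacy. With a trusted curator, Menart et al.\ \cite{Menart} obtain nearly optimal excess risk under a global Kurdyka-{\L}ojasiewicz (KL) condition. Lowy, Ullman and Wright \cite{LUW} obtain gradient norm $\widetilde O(1/D)$ under that condition, and also for general nonconvex objectives if the curator runs the exponential mechanism. Gradient methods for general nonconvex objectives reach the squared norm $\widetilde O(D^{-4/3})$ \cite{Arora,DIFF2}. None of these results identifies a leading constant. Exact constants are known for additive noise \cite{GV} and for scalar mean estimation by a curator \cite{KSW}. We know of no such result for nonconvex optimization, even with a single agent.

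We show that a large class of nonconvex problems costs, to first order, exactly as much as releasing \emph{one} gradient per agent with the best possible noise. Table~\ref{tab} compares the results, and the contributions are as follows.

\begin{table}[t]
\centering\small
\caption{Guarantees as functions of the dataset size $D$, with all other parameters fixed}\label{tab}
\begin{tabular}{lllll}
\toprule
&Privacy&Network&Objective&Squared gradient norm\\
\midrule
\cite{CWZ}&pure, local&directed&nonconvex&tends to $0$, no rate\\
\cite{CWZ}&pure, local&directed&PL&$O(D^{-1})$ at best\\
\cite{LGR}&approximate, local&server&PL&$\widetilde O(D^{-2})$\\
\cite{LUW}&approximate, central&curator&KL or nonconvex&$\widetilde O(D^{-2})$\\
Scheme (I)&pure, local&directed&Assumption~\ref{a3}, $q>1$&$(1+o(1))\Gamma/D^2$\\
Scheme (II)&pure, local&directed&PL&$(1+o(1))\Gamma/D^2$\\
Lower bound&pure, local&any&quadratic&$(1-o(1))\Gamma/D^2$\\
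\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item For any prescribed budgets, Scheme (I) has error $(1+o(1))\Gamma/D^2$, where $\Gamma=C^2n^{-2}\sum_iV_d(\varepsilon_i)$ (Theorems~\ref{t1} and~\ref{t3}). This is the main result. Its hypothesis is much weaker than the PL condition. For instance, every smooth dissipative objective satisfies it after most linear perturbations. The constant $\Gamma$ does not depend on the smoothness, the conditioning, the number of critical points or the graphs.
\item Under the PL condition, Scheme (II) has an explicit finite-sample bound (Theorem~\ref{t2}). It comes within any fixed factor $1+\tau$ of $\Gamma/D^2$ in $O(\ln D)$ iterations. Accuracy $\varphi$ requires only $D\approx\sqrt{\Gamma/\varphi}$ samples and $O(\min\{D,1/\varphi\})$ sampled gradients (Corollary~\ref{c1}).
\item No interactive protocol has a smaller constant than $\Gamma$ (Theorem~\ref{t4}), and the restriction $q>1$ cannot be relaxed to $q\ge1$ (Theorem~\ref{t5}).
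\end{itemize}

Section~\ref{s2} formulates the problem. Section~\ref{s3} gives the algorithm and the theorems, Section~\ref{s4} evaluates the constant, and Section~\ref{s5} concludes. The longer proofs are in the appendices. They use no result of \cite{CWZ}.

\emph{Notation.} $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$ norm. Inside a formula, $\Lap(\sigma)$ denotes a fresh vector with $d$ independent coordinates of density $e^{-|t|/\sigma}/(2\sigma)$, and $\Lap(0)=0$. Its second moment is $2d\sigma^2$. We write $|\cdot|$ for cardinality or Lebesgue measure. Throughout, $D\ge4$ and $\lambda=\lceil\log_2D\rceil$.

\section{Preliminaries and problem formulation}\label{s2}

\subsection{Graph theory}

The agents $1,\dots,n$ communicate over directed graphs $\mathcal G_{\mathcal R}$ and $\mathcal G_{\mathcal C}$. We keep the assumption of \cite{pushpull,CWZ}.

\begin{assumption}\label{a1}
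Some agent is the root of a spanning tree of $\mathcal G_{\mathcal R}$ and of a spanning tree of the reversal of $\mathcal G_{\mathcal C}$.
\end{assumption}

As in tree-based push-pull methods \cite{YP}, we fix two such trees. Suppose that Agent $i$ holds $a_i\in\R^d$. Partial sums are pushed to the root over $\mathcal G_{\mathcal C}$, and the result is pulled from the root over $\mathcal G_{\mathcal R}$. After at most $2(n-1)$ rounds, every agent knows $\avg(a_i):=n^{-1}\sum_ia_i$. We call $a_i$ a \emph{release} of Agent $i$. Common random choices are made by the root and broadcast.

\subsection{Problem formulation}

Agent $i$ holds a dataset $\mathcal D_i=(\xi_{i,1},\dots,\xi_{i,D})\in\Xi^D$. The problem is
\[
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1D\sum_{l=1}^D\ell_i(x,\xi_{i,l}).
\]
The datasets are arbitrary, and all agents start at the origin. Write $g_i=\nabla_x\ell_i$ and $F^*=\inf F$.

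\begin{assumption}\label{a2}
(i) $g_i(\cdot,\xi)$ is $L$-Lipschitz for all $i$ and $\xi\in\Xi$. (ii) $F(0)-F^*\le\Delta$.
\end{assumption}

\begin{assumption}\label{a3}
There are an integer $J\ge1$, $A>0$ and $q\in[1,2]$ such that, for every $a\in(0,1]$, the set of near-critical values
\[
\Sigma(a)=\{F(x):\|\nabla F(x)\|\le a\}
\]
is covered by $J$ intervals of length $Aa^q$.
\end{assumption}

\begin{assumption}\label{a4}
There are $\mu,\sigma_g>0$ such that, for all $x$ and $i$, $2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2$ and $D^{-1}\sum_l\|g_i(x,\xi_{i,l})-\nabla f_i(x)\|^2\le\sigma_g^2$.
\end{assumption}

Assumption~\ref{a4} consists of the PL and variance conditions of \cite{CWZ}, and only Scheme (II) uses it. The next lemma shows how much weaker Assumption~\ref{a3} is.

\begin{lemma}\label{l1}
Let $\nabla F$ be $L$-Lipschitz.
\begin{enumerate}
\item[(i)] The KL condition $F-F^*\le A\|\nabla F\|^q$ implies Assumption~\ref{a3} with $J=1$. The PL condition is the case $q=2$, $A=1/(2\mu)$.
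\item[(ii)] If $F$ is real analytic and $\{x:\|\nabla F(x)\|\le1\}$ is bounded, then Assumption~\ref{a3} holds for some $J$, $A$ and $q>1$.
\item[(iii)] Let $F$ be dissipative in the sense that $\langle\nabla F(x),x\rangle>2\|x\|$ for $\|x\|>R$. Let $v$ be uniform in the unit ball. For every $J$, with probability at least $1-(12(LR+1))^d/J$, the function $F-\langle v,\cdot\rangle$ satisfies Assumptions~\ref{a2}(ii) and~\ref{a3} with this $J$, $A=3/L$, $q=2$ and $\Delta=LR^2/2$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{pl1}. \hfill$\blacksquare$

\begin{remark}
Covering numbers of near-critical values go back to Yomdin \cite{Yomdin}. Part (iii) is a quantitative form of the classical fact that a generic linear perturbation of a smooth function is a Morse function. The constants in (ii) depend on $F$. Those in (iii) depend on the data only through $L$ and $R$.
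\end{remark}

\subsection{Local differential privacy}

A \emph{protocol} is a finite or infinite sequence of messages. The sender of each message is determined by the public coins and the earlier messages. The message is a measurable function of these and of the sender's dataset and private coins. The \emph{transcript} $\Pi$ consists of the public coins and all messages. The output $\hat x$ is a function of $\Pi$.

\begin{definition}\label{d1}
Datasets $\mathcal D_i,\mathcal D_i'$ are \emph{adjacent} if they differ in one position, and the two samples $\xi,\xi'$ there satisfy $\sup_x\|g_i(x,\xi)-g_i(x,\xi')\|_1\le C$. A protocol is \emph{$(\varepsilon_1,\dots,\varepsilon_n)$-locally differentially private} if
\[
\p(\Pi\in\mathcal O\mid\mathcal D_i)\le e^{\varepsilon_i}\,\p(\Pi\in\mathcal O\mid\mathcal D_i')
\]
for every $i$, all adjacent $\mathcal D_i,\mathcal D_i'$, all fixed datasets of the other agents and all measurable $\mathcal O$.
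\end{definition}

Every pair that is adjacent in \cite[Def.~3]{CWZ} is adjacent here. We fix $\varepsilon_1,\dots,\varepsilon_n>0$ and put $\varepsilon_*=\min_i\varepsilon_i$.

\begin{definition}
A probability density $p$ on $\R^d$ is \emph{$\varepsilon$-admissible} if $p(z+u)\le e^\varepsilon p(z)$ for all $z$ and all $\|u\|_1\le1$. Let $V_d(\varepsilon)$ be the infimum of $\int\|z\|^2p(z)\,dz$ over such densities. For $0\le\eta\le1/2$, put
\[
\Gamma_\eta=\frac{C^2}{n^2}\sum_{i=1}^n\bigl(V_d((1-\eta)\varepsilon_i)+\eta\bigr),\qquad\Gamma=\Gamma_0 .
\]
\end{definition}

By Lemma~\ref{lA} in Appendix~\ref{useful}, $0<V_d(\varepsilon)\le2d/\varepsilon^2$ and $\Gamma_\eta\to\Gamma$ as $\eta\to0$.

\medskip\noindent\textbf{Problem of interest.} Determine the first-order behavior of the minimax error
\[
\mathfrak R_D(J,A,q)=\sup_{\Xi,\ell_1,\dots,\ell_n}\ \inf_{\text{protocols}}\ \sup_{\mathcal D_1,\dots,\mathcal D_n}\E\|\nabla F(\hat x)\|^2 ,
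\]
and attain it under Assumption~\ref{a1}. Here the losses satisfy Assumption~\ref{a2}(i), the protocols satisfy Definition~\ref{d1}, and the datasets are those for which $F$ satisfies Assumptions~\ref{a2}(ii) and~\ref{a3}.

\section{Main results}\label{s3}

\subsection{The proposed algorithm}

All agents keep the same state $x_k$ and tracking variable $y_k$, and use the step-size $\gamma=1/(2L)$. Both schemes spend a fraction $1-\eta$ of each budget on a single gradient. For that release, Agent $i$ draws an independent vector $Z_i$ with a $(1-\eta)\varepsilon_i$-admissible density such that
\begin{equation}\label{Z}
\E Z_i=0,\qquad\E\|Z_i\|^2\le V_d((1-\eta)\varepsilon_i)+\eta .
\end{equation}
This is possible because centering preserves admissibility and does not increase the second moment.

For an integer $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of $2$ that divides $k$.

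\medskip\noindent\textbf{Algorithm 1:} $\mathrm{Track}(x_0,y_0,T,\Lambda,\varepsilon')$, for $T\le D^2$. Put $\sigma=6\sqrt d\,L\lambda\Lambda/(D\varepsilon')$. For $k=0,\dots,T-1$:
\begin{enumerate}
\item If $\gamma\sum_{j\le k}\|y_j\|>\Lambda$, stop at $x_k$. We say that the run \emph{overflows} at $k$.
\item Otherwise set $x_{k+1}=x_k-\gamma y_k$ and
\[
y_{k+1}=y_{\pi(k+1)}+\avg\bigl(\nabla f_i(x_{k+1})-\nabla f_i(x_{\pi(k+1)})+\Lap(\sigma)\bigr).
\]
\end{enumerate}

\noindent\textbf{Scheme (I).} Put
\[
\eta=\frac1\lambda,\quad\varepsilon_0=\frac{\varepsilon_*}{3\lambda^2},\quad\rho=\frac{\lambda^7}{D},\quad N=\Bigl\lceil\frac{D}{\lambda^{8d+14}}\Bigr\rceil,\quad\mathcal W=\Bigl\{w\in\frac{\mathbb Z^d}{\lambda D}:\|w\|\le3\rho\Bigr\}.
\]
Start from $u_1=0$ and perform the stages $s=1,\dots,\lambda$.
\begin{enumerate}
\item \emph{Descent.} Compute $y=\avg(\nabla f_i(u_s)+\Lap(C/(D\varepsilon_0)))$. Run $\mathrm{Track}(u_s,y,D^2,\lambda,\varepsilon_0)$, halting at the first $k$ with $\|y_k\|\le\rho$, and put $z_s=x_k$. If the run ends without such a $k$, return the fallback defined below.
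\item \emph{Trials.} For each $w\in\mathcal W$, run $\mathrm{Track}(z_s,w,N,32\gamma N\rho,\varepsilon_0/|\mathcal W|)$. As soon as a trial overflows, let $u_{s+1}$ be its last state and go to the next stage.
\item \emph{Selection.} If no trial overflows, compute $Y=\avg(\nabla f_i(z_s)+(C/D)Z_i)$. Project $Y$ onto the ball $\{\|\cdot\|\le2\rho\}$, and let $w$ be a nearest point of $\mathcal W$ to the projection. Return the state $x_k$ of the stored trial $w$, with $k$ uniform in $\{k<N:\|y_k\|\le64\rho\}$.
\end{enumerate}
The \emph{fallback} is the state of the first descent with the smallest $\|y_k\|$. It is also returned if no stage reaches the selection step.

\medskip\noindent\textbf{Scheme (II).} Choose positive integers $S$, $T$, $m\le D$ and $\eta\in(0,1/2]$. Put $K=ST$ and
\[
b=\Bigl\lceil\max\Bigl\{\frac Tn,\ \frac{6dK}{\eta\varepsilon_*}\sqrt{\frac Tn}\Bigr\}\Bigr\rceil .
\]
We require $b\le D$. Let $g_i(x;B)$ be the mean of $g_i(x,\cdot)$ over a batch $B$. Each release uses a fresh batch, drawn uniformly without replacement from $\mathcal D_i$. Start from $z_0=0$. For $s=1,\dots,S$:
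\begin{enumerate}
\item Set $x_0=z_{s-1}$ and $y_0=\avg(g_i(x_0;B_i)+\zeta_{i,s})$ with $|B_i|=m$. Here $\zeta_{i,s}=\Lap(2^{S-s+1}C/(m\eta\varepsilon_*))$ for $s<S$, and $\zeta_{i,S}=(C/m)Z_i$.
\item For $k=1,\dots,T-1$, set $x_k=x_{k-1}-\gamma y_{k-1}$ and, with $|B_i|=b$,
\[
y_k=y_{k-1}+\avg\Bigl(g_i(x_k;B_i)-g_i(x_{k-1};B_i)+\Lap\Bigl(\frac{4\sqrt d\,LK\|x_k-x_{k-1}\|}{b\eta\varepsilon_*}\Bigr)\Bigr).
\]
\item Choose $z_s$ uniformly from $x_0,\dots,x_{T-1}$.
\end{enumerate}
Return $\hat x=z_S$.

\begin{remark}
Perturbing gradient increments by noise proportional to the step is taken from \cite{Arora,LGR,DIFF2}. The indexing by $\pi$ is the binary-tree mechanism \cite{DNPR,CSS}; trees of gradient increments also appear in \cite{Arora}. Private warm starts are studied in \cite{LUW}. Scheme (II) is a private, restarted form of SARAH \cite{SARAH}. The new ingredient is the pair of trial and selection steps in Scheme (I).
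\end{remark}

\begin{remark}
The trials address the following difficulty. The exact constant leaves room for only one accurate gradient. If that gradient is released at $z$ with error $e$, tracking afterwards descends on $F+\langle e,\cdot\rangle$. This function need not have a stationary point near $z$, so the iterates may leave and waste the release. Scheme (I) therefore tries every plausible value $w$ of the release in advance. Trials involve only increments along short paths, so they cost almost no privacy. Either one of them escapes below the current near-critical level, or the release can be used to select a finished trial.
\end{remark}

\subsection{Convergence analysis}

The key lemma is a deterministic dichotomy for one trial. The coefficient of $e^2$ in part (ii) is exactly $1$.

\begin{lemma}\label{key}
Let Assumption~\ref{a2} hold, $0<\rho\le1/101$ and $\|\nabla F(x_0)\|\le2\rho$. Consider a run of Algorithm 1 with $T=N$ and $\Lambda=32\gamma N\rho$ in which $\|y_k-\nabla F(x_k)\|\le e\le5\rho$ for all $k$.
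\begin{enumerate}
\item[(i)] If the run overflows at $k$, then $F(x_k)\le F(x_0)-51\gamma N\rho^2$.
\item[(ii)] Otherwise $I=\{k<N:\|y_k\|\le64\rho\}$ has at least $N/2$ elements, and under Assumption~\ref{a3},
\[
\frac1{|I|}\sum_{k\in I}\|\nabla F(x_k)\|^2\le e^2+\frac{4JA(101\rho)^q}{\gamma N}.
\]
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{pkey}. \hfill$\blacksquare$

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\hat x$ be the output of Scheme (I).
\begin{enumerate}
\item[(i)] Along any sequence of instances indexed by $D$, with the other parameters fixed, $\|\nabla F(\hat x)\|\to0$ almost surely and in mean square.
\item[(ii)] If Assumption~\ref{a3} holds with $q>1$, then for all $D\ge D_0$,
\[
\E\|\nabla F(\hat x)\|^2\le\frac{\Gamma_{1/\lambda}+c/\lambda}{D^2}=(1+o(1))\frac{\Gamma}{D^2}.
\]
The constants $c$ and $D_0$ depend only on $n,d,L,C,\Delta,J,A,q$ and the budgets.
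\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{pt1}. \hfill$\blacksquare$

\begin{remark}
Scheme (I) does not use $\Delta$, $J$, $A$ or $q$. Its guarantee is asymptotic in fixed dimension. A stage can have about $\lambda^{8d}$ trials, and the threshold $D_0$ given by the proof is far too large for practical use. Under the PL condition the trials are unnecessary, and the following bound depends polynomially on all parameters.
\end{remark}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold, and suppose that $\chi:=2L/(\mu T)\le1/8$. Then Scheme (II) satisfies
\begin{equation}\label{plbound}
\E\|\nabla F(\hat x)\|^2\le2L\Delta\,\chi^{K/T}+\frac{\sigma_g^2(D-m)}{(1-\chi)\,nm(D-1)}+\frac1{m^2}\Bigl(\Gamma_\eta+\frac{64\chi dC^2}{n\eta^2\varepsilon_*^2}\Bigr).
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{pt2}. \hfill$\blacksquare$

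\begin{corollary}\label{c1}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold, and fix $\tau>0$. Each of the following is achieved by Scheme (II) with suitable parameters.
\begin{enumerate}
\item[(i)] For large $D$, the error is at most $(1+\tau)\Gamma/D^2$ after $K=O(\ln D)$ iterations.
\item[(ii)] For small $\varphi$ and any $D\ge(1+\tau)\sqrt{\Gamma/\varphi}$, the error is below $\varphi$ after $O(\min\{D,1/\varphi\})$ sampled gradients per agent.
\end{enumerate}
\end{corollary}
\noindent\textbf{Proof.} (i) Take $m=D$ and $S=\lambda$. Fix $\eta$ with $\Gamma_\eta\le(1+\tau/2)\Gamma$. Then fix $T\ge16L/\mu$ with $64\chi dC^2/(n\eta^2\varepsilon_*^2)\le\tau\Gamma/4$. The first term of \eqref{plbound} is $O(D^{-3})$, the second vanishes, and $b=O(\ln D)$.

(ii) Take $m=\min\{D,\lceil2\sigma_g^2/(n\varphi)\rceil\}$, $T=\lceil m^{1/4}\rceil$, $S=9$ and $\eta=m^{-1/16}$. As $\varphi\to0$ we have $m\to\infty$, $b=O(m^{7/16})$, $\chi^9=o(m^{-2})$ and $\chi/\eta^2\to0$. So \eqref{plbound} is $(1+o(1))\Gamma/D^2$ if $m=D$, and at most $(1+o(1))\varphi/2$ otherwise. Each agent evaluates at most $9m+2Kb=O(m)$ sampled gradients. \hfill$\blacksquare$

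\begin{remark}
For accuracy $\varphi$, \cite[Th.~3]{CWZ} uses datasets of size $\Omega(1/\varphi)$ and $O(\varphi^{-1}\ln\varphi^{-1})$ sampled gradients. Corollary~\ref{c1}(ii) removes the logarithm for such datasets. At the smallest dataset size it allows, both quantities are $O(\varphi^{-1/2})$.
\end{remark}

\subsection{Privacy analysis}

\begin{theorem}\label{t3}
Under Assumption~\ref{a2}(i), both schemes are $(\varepsilon_1,\dots,\varepsilon_n)$-locally differentially private.
\end{theorem}
\noindent\textbf{Proof.} The transcript is a function of the public coins and the individual releases, so we may give all of these to the adversary. Fix adjacent $\mathcal D_i,\mathcal D_i'$. Condition on the public coins and the batch indices, which are independent of the data. The earlier releases determine the query points and the noise scale of the next release. Hence the likelihood ratio is a product over releases, and the factors of the other agents equal $1$.

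If the center of a release with noise $\Lap(\sigma)$ moves by $h$, the logarithm of its factor is at most $\|h\|_1/\sigma$. Call this the cost of the release. A mean of $m$ gradients has $\|h\|_1\le C/m$. Thus the release containing $Z_i$ costs at most $(1-\eta)\varepsilon_i$, by admissibility. A mean of $b$ gradient increments between $x$ and $x'$ has $\|h\|_1\le2\sqrt d\,L\|x-x'\|/b$. It remains to show that, along every sequence of releases, the Laplace releases cost at most $\eta\varepsilon_*$ in total.

In Algorithm 1, group the indices $k\le D^2$ by the largest power of $2$ dividing them. There are at most $3\lambda$ groups. Within a group the intervals $(\pi(k),k]$ are disjoint, so the distances $\|x_k-x_{\pi(k)}\|$ sum to at most the path length, which is at most $\Lambda$. A run therefore costs at most $3\lambda\cdot2\sqrt d\,L\Lambda/(D\sigma)=\varepsilon'$. A stage of Scheme (I) costs at most $3\varepsilon_0$, and $3\lambda\varepsilon_0=\eta\varepsilon_*$.

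In Scheme (II), each of the at most $K$ increments costs at most $\eta\varepsilon_*/(2K)$. If $x_k=x_{k-1}$, the release is zero under both datasets. The initial releases for $s<S$ cost at most $\sum_{j\ge1}2^{-j-1}\eta\varepsilon_*=\eta\varepsilon_*/2$. \hfill$\blacksquare$

\begin{remark}
Both schemes terminate, so $\varepsilon_i$ is the budget for all time. They differ from the algorithm of \cite{CWZ} in two ways. The agents must know their neighbors in the two trees, and an iteration takes up to $2(n-1)$ rounds. Also, the noise is calibrated to the budget and does not follow a prescribed schedule.
\end{remark}

\subsection{Trade-off between privacy and convergence}

\begin{theorem}\label{t4}
Let $\Xi=\{\xi\in\R^d:\|\xi\|_1\le C/2\}$ and $\ell_i(x,\xi)=\frac L2\|x\|^2-\langle\xi,x\rangle$. Every sequence of $(\varepsilon_1,\dots,\varepsilon_n)$-locally differentially private protocols satisfies
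\[
\liminf_{D\to\infty}\ D^2\sup_{\mathcal D_1,\dots,\mathcal D_n}\E\|\nabla F(\hat x)\|^2\ge\Gamma .
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{pt4}. \hfill$\blacksquare$

\medskip
Theorem~\ref{t4} is a statement about mean estimation; for $n=d=1$, compare \cite{GV,KSW}. Its proof uses the standard product structure of transcripts, as in \cite{McGregor}.

\begin{corollary}\label{c2}
Let $q\in(1,2]$, $J\ge1$, $A\ge1/(2L)$ and $\Delta\ge C^2/(8L)$. Then
\[
\lim_{D\to\infty}D^2\,\mathfrak R_D(J,A,q)=\frac{C^2}{n^2}\sum_{i=1}^nV_d(\varepsilon_i),
\]
and Scheme (I) attains the limit on every network satisfying Assumption~\ref{a1}.
\end{corollary}
\noindent\textbf{Proof.} Theorems~\ref{t1} and~\ref{t3} give the upper bound. The objectives in Theorem~\ref{t4} satisfy $F-F^*=\|\nabla F\|^2/(2L)$ and $\|\nabla F(0)\|\le C/2$. Hence they belong to the class, which gives the lower bound. \hfill$\blacksquare$

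\medskip
The range of exponents cannot be enlarged.

\begin{theorem}\label{t5}
For every $\Delta>0$ and $B>0$ there is an $A$ such that $\liminf_{D\to\infty}D^2\,\mathfrak R_D(1,A,1)\ge B$. This holds even for convex losses.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{pt5}. \hfill$\blacksquare$

\begin{remark}
Our output is public. Suppose instead that Agent $i$ keeps its output and may compute it from its own data and coins, as in \cite{CWZ}. Then the exact constant is $C^2n^{-2}\sum_{j\ne i}V_d(\varepsilon_j)$. For the upper bound, Agent $i$ subtracts $CZ_i/(nD)$ from $Y$ and makes its own selection. For the lower bound, condition also on Agent $i$'s data and coins in Step 3 of Appendix~\ref{pt4}.
\end{remark}

\section{Numerical examples}\label{s4}

The values in this section come from closed formulas, not from simulations. With $\beta=e^{-\varepsilon}$, Geng and Viswanath \cite{GV} prove that
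\[
V_1(\varepsilon)=\frac{(\beta(1+\beta)/2)^{2/3}+\beta}{(1-\beta)^2},
\]
and that a staircase density attains this value. Marginals of admissible densities are admissible, so $dV_1(\varepsilon)\le V_d(\varepsilon)\le2d/\varepsilon^2$.

For $\varepsilon=1,5,10$, the values of $V_1$ are about $1.918$, $0.0297$ and $0.00085$. Laplace noise has power $2$, $0.08$ and $0.02$. Thus at $\varepsilon=1$, Laplace noise in place of $Z_i$ loses less than $5\%$ in every dimension. At $\varepsilon=10$ and $d=1$ it loses a factor above $23$.

For a nonconvex example, take $\|\xi\|_1\le1/2$ and
\[
\ell_i(x,\xi)=\tfrac12\|x\|^2+2\sum_{j=1}^d\cos x^{(j)}-\langle\xi,x\rangle,
\]
so that $L=3$ and $C=1$. The equation $t-2\sin t=\theta$ has exactly three roots for $|\theta|\le1/2$, all simple. Hence $F$ has $3^d$ critical points, of which $2^d$ are local minima, and the PL condition fails. By compactness, $\|\nabla F\|$ is at least a fixed multiple of the distance to the critical set, uniformly in the data. So Assumption~\ref{a3} holds with $J=3^d$, $q=2$ and a fixed $A$. For five agents with $\varepsilon_i=1$, Theorem~\ref{t1} applies with $0.383d\le\Gamma\le0.4d$.

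\section{Conclusion}\label{s5}

Under a {\L}ojasiewicz-type condition with exponent $q>1$, the minimax error of locally private nonconvex optimization over directed graphs is asymptotic to $\Gamma/D^2$, and gradient tracking attains it. The statement fails at $q=1$. Under the PL condition, this error is approached at an exponential rate. It remains open whether, without the PL condition, the constant can be attained at sample sizes polynomial in the dimension.

\appendix

\section{Useful lemmas}\label{useful}

\begin{lemma}\label{lA}
We have $0<V_d(\varepsilon)\le2d/\varepsilon^2$, and $V_d((1-\eta)\varepsilon)\to V_d(\varepsilon)$ as $\eta\downarrow0$.
\end{lemma}
\noindent\textbf{Proof.} The density of $\Lap(1/\varepsilon)$ is admissible. Every admissible density is bounded by $e^\varepsilon/|\{u:\|u\|_1\le1\}|$, so its second moment is bounded away from zero.

Clearly $V_d((1-\eta)\varepsilon)\ge V_d(\varepsilon)$. Let $p$ be $\varepsilon$-admissible, and put $p_M(z)=\min\{p(z),Me^{-\varepsilon\|z\|_1}\}$ for $M\ge1$. Then $p_M$ satisfies the same ratio inequality as $p$. So $p_M^{1-\eta}$, normalized, is $(1-\eta)\varepsilon$-admissible. For $\eta\le1/2$ we have $p_M^{1-\eta}\le Me^{-\varepsilon\|z\|_1/2}$. By dominated convergence,
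\[
\limsup_{\eta\downarrow0}V_d((1-\eta)\varepsilon)\le\frac{\int\|z\|^2p_M}{\int p_M}.
\]
Let $M\to\infty$ by monotone convergence, and take the infimum over $p$. \hfill$\blacksquare$

\begin{lemma}
Under Assumption~\ref{a2}, for all $x,y\in\R^d$,
\begin{equation}\label{descent}
F(x-\gamma y)\le F(x)-\frac\gamma2\|\nabla F(x)\|^2-\frac\gamma4\|y\|^2+\frac\gamma2\|y-\nabla F(x)\|^2 .
\end{equation}
Moreover, $\|\nabla F(0)\|^2\le2L\Delta$.
\end{lemma}
\noindent\textbf{Proof.} Smoothness gives $F(x-\gamma y)\le F(x)-\gamma\langle\nabla F(x),y\rangle+\gamma\|y\|^2/4$. Expanding the inner product by polarization gives \eqref{descent}. For the last claim, take $x=0$ and $y=2\nabla F(0)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{l1}}\label{pl1}

(i) We have $\Sigma(a)\subset[F^*,F^*+Aa^q]$.

(ii) By {\L}ojasiewicz's gradient inequality \cite{Loj}, each critical point $x^*$ has an open neighborhood on which $|F(x)-F(x^*)|\le A'\|\nabla F(x)\|^{q'}$, for some $A'$ and $q'\in(1,2]$. The critical set is compact, so finitely many of these neighborhoods cover it. Let $q$ be the smallest of their exponents. By compactness, $\|\nabla F\|\ge a_0>0$ outside their union. This gives the required cover for $a<a_0$. Since $\Sigma(1)$ is bounded, enlarging $A$ handles $a\ge a_0$.

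(iii) Put $F_v=F-\langle v,\cdot\rangle$. For $\|x\|>R$ we have $\langle\nabla F_v(x),x\rangle>\|x\|$. So $F_v$ attains its minimum in the ball of radius $R$, which gives $\Delta=LR^2/2$. Also, for $a\le1$ this ball contains $X_a=\{x:\|\nabla F_v(x)\|\le a\}$.

Let $x_1,\dots,x_P$ be a maximal $(a/L)$-separated subset of $X_a$. Every $x\in X_a$ is within $a/L$ of some $x_j$, and then $|F_v(x)-F_v(x_j)|\le3a^2/(2L)$ by smoothness. Hence $P$ intervals of length $3a^2/L$ cover $F_v(X_a)$.

To bound $P$, let $\nu$ be the image under $\nabla F$ of Lebesgue measure on the ball of radius $R+1/L$. Let $M\nu(v)=\sup_{t>0}\nu(B(v,t))/|B(v,t)|$, where $B(v,t)$ is the open ball. The balls $B(x_j,a/(2L))$ are disjoint, and $\nabla F$ maps them into $B(v,2a)$. Thus $P\le(4L)^dM\nu(v)$ for all $a\le1$ simultaneously. The Hardy-Littlewood inequality states that $|\{M\nu>t\}|\le3^d\nu(\R^d)/t$. Taking $t=J(4L)^{-d}$ and dividing by the volume of the unit ball proves the claim. \hfill$\blacksquare$

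\section{Proof of Lemma~\ref{key}}\label{pkey}

(i) Let $P_k=\gamma\sum_{j<k}\|y_j\|$. Smoothness gives $\|y_k\|\le2\rho+LP_k+5\rho$. At an overflow,
\[
32\gamma N\rho<P_k+\gamma\|y_k\|\le\tfrac32P_k+7\gamma\rho ,
\]
so $P_k\ge16\gamma N\rho$. Since $k\le N$, the Cauchy-Schwarz inequality gives $\sum_{j<k}\|y_j\|^2\ge256N\rho^2$. Summing \eqref{descent} yields
\[
F(x_k)-F(x_0)\le-64\gamma N\rho^2+\tfrac{25}2\gamma N\rho^2\le-51\gamma N\rho^2 .
\]

(ii) Without an overflow, $\sum_{k<N}\|y_k\|\le32N\rho$, so $|I|\ge N/2$. Let $U$ be the union of the intervals that cover $\Sigma(101\rho)$, and define
\[
\Phi(t)=|U\cap(-\infty,t]| .
\]
This function is nondecreasing, with values in $[0,JA(101\rho)^q]$.

If $k<N$ and $k\notin I$, then \eqref{descent} gives $F(x_{k+1})\le F(x_k)$. Hence $\Phi(F(x_{k+1}))\le\Phi(F(x_k))$.

If $k\in I$, then $\|\nabla F\|\le69\rho+64L\gamma\rho=101\rho$ on the segment from $x_k$ to $x_{k+1}$. By the intermediate value theorem, $U$ contains the interval between $F(x_k)$ and $F(x_{k+1})$. Therefore
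\[
\Phi(F(x_{k+1}))-\Phi(F(x_k))=F(x_{k+1})-F(x_k)\le\frac\gamma2\bigl(e^2-\|\nabla F(x_k)\|^2\bigr).
\]
Summing over all $k<N$ gives $\frac\gamma2\sum_{k\in I}(\|\nabla F(x_k)\|^2-e^2)\le JA(101\rho)^q$. The claim follows from $|I|\ge N/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t1}}\label{pt1}

Throughout, $D$ is large, and implied constants depend only on the parameters listed in the theorem. Steps 1 and 2 do not use Assumption~\ref{a3}.

\textbf{Step 1: tracking errors.} Draw in advance all the standard Laplace variables that the scheme could use. Since $|\mathcal W|=O(\lambda^{8d})$, there are $O(\lambda^{8d+1}D^2)$ of them. Let $\mathcal E$ be the event that all have absolute value at most $6\lambda$. As $e^{-6\lambda}\le D^{-6}$, we have $\p(\mathcal E^c)=O(D^{-3})$.

The limits on path lengths keep every state within $O(\lambda^2)$ of the origin, whatever the noise. So
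\begin{equation}\label{bad}
\E\bigl[\|\nabla F(\hat x)\|^2\mathbf 1_{\mathcal E^c}\bigr]=O(\lambda^4D^{-3}).
\end{equation}
From now on we work on $\mathcal E$.

In a run of Algorithm 1, put $e_k=y_k-\nabla F(x_k)$. Then $e_k-e_0$ is the sum of the averaged noises at the nonzero indices among $k,\pi(k),\pi(\pi(k)),\dots$. There are at most $3\lambda$ of these, so
\[
\|e_k-e_0\|\le18\sqrt d\,\lambda^2\sigma=\frac{108\,dL\lambda^3\Lambda}{D\varepsilon'} .
\]
In a descent, this is $O(\lambda^6/D)$, and $\|e_0\|=O(\lambda^3/D)$. Hence $\|e_k\|\le\rho/2$, and $\|\nabla F(z_s)\|\le3\rho/2$.

In a trial, $\Lambda=O(\lambda^{-8d-7})$ and $1/\varepsilon'=O(\lambda^{8d+2})$, so the bound is $O(\lambda^{-2}/D)$. Thus in trial $w$,
\begin{equation}\label{trialerr}
\|e_k\|\le\|w-\nabla F(z_s)\|+\frac1{\lambda D}\le5\rho ,
\end{equation}
and Lemma~\ref{key} applies.

\textbf{Step 2: proof of (i).} Call an index $k$ of a descent \emph{active} if $\|y_k\|>\rho$. For such $k$, \eqref{descent} gives
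\begin{equation}\label{active}
F(x_k-\gamma y_k)\le F(x_k)-\frac\gamma8\|y_k\|^2 .
\end{equation}
With Lemma~\ref{key}(i), this shows that $F(u_s)\le F(0)$ for all $s$. Hence in each descent
\begin{equation}\label{energy}
\sum_{k\text{ active}}\gamma\|y_k\|^2\le8\Delta ,
\end{equation}
where the sum includes a final index at which the run overflows. Since $\gamma\rho^2D^2=\gamma\lambda^{14}>8\Delta$, no descent reaches the limit of $D^2$ steps.

If the first descent overflows, then $\gamma\sum_k\|y_k\|>\lambda$, and \eqref{energy} gives $\min_k\|y_k\|\le8\Delta/\lambda$. Otherwise $\min_k\|y_k\|\le\rho$. So the fallback has gradient norm at most $8\Delta/\lambda+2\rho$. A selected output has gradient norm at most $69\rho$. Thus $\|\nabla F(\hat x)\|=O(1/\lambda)$ on $\mathcal E$. Part (i) follows from \eqref{bad} and the Borel-Cantelli lemma.

\textbf{Step 3: no descent overflows.} This is a version of {\L}ojasiewicz's finite-length argument. By \eqref{energy}, the active indices with $\|y_k\|>1/2$ contribute at most $16\Delta$ to $\gamma\sum_k\|y_k\|$.

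Let $a=2^{-t}$ with an integer $t\ge1$, and consider the active indices with $a/2<\|y_k\|\le a$. Their values $F(x_k)$ lie in $\Sigma(2a)$. By \eqref{active}, these values are at least $\gamma a^2/32$ apart. So there are at most $J(1+32A(2a)^q/(\gamma a^2))$ such indices, and they contribute at most $J(\gamma a+128Aa^{q-1})$. Since $q>1$, the sum over $t$ is bounded independently of $D$. The total is therefore less than $\lambda$, and every descent produces its point $z_s$.

\textbf{Step 4: the selection step is reached.} If a trial of stage $s<\lambda$ overflows, then
\[
F(z_{s+1})\le F(u_{s+1})\le F(z_s)-51\gamma N\rho^2 .
\]
We have $N\rho^2\ge\lambda^{-8d}/D$, whereas $A(2\rho)^q=O(\lambda^{7q}D^{-q})$. Since $q>1$, the decrease exceeds $A(2\rho)^q$. All the values $F(z_s)$ lie in $\Sigma(2\rho)$, so no two of them lie in the same covering interval. Thus at most $J$ stages are started. As $J<\lambda$, the last of them reaches the selection step. Call its point $z$.

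\textbf{Step 5: the error.} The ball of radius $2\rho$ contains $\nabla F(z)$, so the projection does not increase the distance to $\nabla F(z)$. The projected point is within $\sqrt d/(2\lambda D)\le\rho$ of a lattice point, which then lies in $\mathcal W$. Hence the selected $w$ satisfies
\[
\|w-\nabla F(z)\|\le\frac{C}{nD}\Bigl\|\sum_iZ_i\Bigr\|+\frac{\sqrt d}{\lambda D}.
\]
Apply Lemma~\ref{key}(ii) with \eqref{trialerr}, and average over the output index. This gives
\[
\E\bigl[\|\nabla F(\hat x)\|^2\mathbf 1_{\mathcal E}\bigr]\le\frac1{D^2}\,\E\Bigl(\frac Cn\Bigl\|\sum_iZ_i\Bigr\|+\frac{\sqrt d+1}{\lambda}\Bigr)^2+O\bigl(\lambda^{7q+8d+14}D^{-1-q}\bigr).
\]
By \eqref{Z} and independence, $C^2n^{-2}\E\|\sum_iZ_i\|^2\le\Gamma_{1/\lambda}=O(1)$. Since $q>1$, the right side is at most $(\Gamma_{1/\lambda}+O(1/\lambda))/D^2$. Adding \eqref{bad} and using Lemma~\ref{lA} proves (ii). \hfill$\blacksquare$

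\section{Proof of Theorem~\ref{t2}}\label{pt2}

\textbf{Step 1: one epoch.} By induction, all variables have finite second moments. Fix $s$, and put $e_k=y_k-\nabla F(x_k)$, $v_s=\E\|e_0\|^2$ and $G_s=\E\|\nabla F(z_s)\|^2$. Given the past, $e_k-e_{k-1}$ has mean zero. By independence across agents and the choice of $b$, its conditional second moment is at most
\[
\Bigl(\frac1{nb}+\frac{32d^2K^2}{nb^2\eta^2\varepsilon_*^2}\Bigr)L^2\|x_k-x_{k-1}\|^2\le\frac2T\,L^2\gamma^2\|y_{k-1}\|^2=\frac{\|y_{k-1}\|^2}{2T}.
\]
Hence $\sum_{k<T}\E\|e_k\|^2\le Tv_s+\frac12\sum_{k<T}\E\|y_k\|^2$. Sum \eqref{descent} over $k<T$, with $x_T=x_{T-1}-\gamma y_{T-1}$. The terms in $\|y_k\|^2$ cancel, leaving
\[
\frac\gamma2\sum_{k<T}\E\|\nabla F(x_k)\|^2\le\E F(z_{s-1})-F^*+\frac{\gamma T}2v_s .
\]
The left side equals $\gamma TG_s/2$, and the PL condition gives $\E F(z_{s-1})-F^*\le G_{s-1}/(2\mu)$. Thus $G_s\le\chi G_{s-1}+v_s$.

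\textbf{Step 2: all epochs.} Sampling without replacement contributes at most $\omega=\sigma_g^2(D-m)/(nm(D-1))$ to $v_s$. Therefore
\[
v_S\le\omega+\frac{\Gamma_\eta}{m^2},\qquad v_{S-j}\le\omega+\frac{2d\,4^{j+1}C^2}{nm^2\eta^2\varepsilon_*^2}\quad(1\le j<S).
\]
Now $G_S\le\chi^SG_0+\sum_{j<S}\chi^jv_{S-j}$ and $G_0\le2L\Delta$. For $\chi\le1/8$ we have $\sum_{j\ge1}4^{j+1}\chi^j\le32\chi$. This gives \eqref{plbound}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t4}}\label{pt4}

Fix an integer $M>d$, and let $U=\{u\in\mathbb Z^d:\|u\|_1\le M\}$. Draw $u_{i,l}$ independently and uniformly from $U$. Put $\xi_{i,l}=Cu_{i,l}/(2M)$ and $S_i=\sum_lu_{i,l}$. Any change of one sample gives an adjacent dataset. We bound the error averaged over this prior.

\textbf{Step 1: the estimation error is almost admissible.} Fix $i$. Averaging over the other datasets preserves the privacy inequality for $\mathcal D_i$. Let $[\cdot]$ denote coordinatewise rounding to the nearest integer. Put $\hat S(\Pi)=[\E(S_i\mid\Pi)]$ and $W_D=S_i-\hat S(\Pi)$, and let $p_D$ be the mass function of $W_D$.

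Take $u,u'\in U$, $v=u'-u$ and $t\in\mathbb Z^d$. For each $l$,
\[
\p(u_{i,l}=u',\,W_D=t+v)\le e^{\varepsilon_i}\,\p(u_{i,l}=u,\,W_D=t).
\]
Indeed, condition on the other samples of Agent $i$, and let $S'$ be their sum. On both sides the requirement on the transcript is $\hat S(\Pi)=S'+u-t$, and the two datasets are adjacent or equal.

Let $N_u$ count the indices $l$ with $u_{i,l}=u$. Summing over $l$ gives
\[
\E\bigl(N_{u'}\mathbf 1\{W_D=t+v\}\bigr)\le e^{\varepsilon_i}\,\E\bigl(N_u\mathbf 1\{W_D=t\}\bigr).
\]
Since $N_u$ is binomial, $\E\bigl||U|N_u/D-1\bigr|\le\sqrt{|U|/D}$. Therefore
\begin{equation}\label{approx}
p_D(t+v)\le e^{\varepsilon_i}p_D(t)+(1+e^{\varepsilon_i})\sqrt{|U|/D}.
\end{equation}
Every $v\in\mathbb Z^d$ with $\|v\|_1\le2M$ is a difference of two points of $U$, so \eqref{approx} holds for all such $v$.

\textbf{Step 2: passing to the limit.} Let $Q=\liminf_D\E\|W_D\|^2$, and suppose that $Q<\infty$. Along a subsequence attaining $Q$, the laws $p_D$ are tight. So a further subsequence converges pointwise to a mass function $p_\infty$, whose second moment is at most $Q$ by Fatou's lemma. By \eqref{approx}, $p_\infty(t+v)\le e^{\varepsilon_i}p_\infty(t)$ for all integer vectors with $\|v\|_1\le2M$.

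Consider the density $z\mapsto p_\infty([z])$ on $\R^d$. Its second moment is at most $(\sqrt Q+\sqrt d/2)^2$. Since $\|[z+h]-[z]\|_1\le\|h\|_1+d$, it satisfies the ratio inequality for all shifts with $\|h\|_1\le2M-d$. Rescaling gives
\[
\sqrt Q+\sqrt d/2\ge(2M-d)\sqrt{V_d(\varepsilon_i)},
\]
which is also true if $Q=\infty$. Undoing the rounding in $\hat S$ costs at most another $\sqrt d/2$. Thus
\begin{equation}\label{one}
\liminf_{D\to\infty}\E\|S_i-\E(S_i\mid\Pi)\|^2\ge\bigl((2M-d)\sqrt{V_d(\varepsilon_i)}-\sqrt d\bigr)_+^2 .
\end{equation}

\textbf{Step 3: the errors of the agents add.} Let $X_i$ consist of Agent $i$'s dataset and private coins. Given the public coins, $X_1,\dots,X_n$ are independent. Given the past, each message is a function of a single $X_i$, and conditioning a product law on a function of one factor leaves a product law. So the $X_i$ are conditionally independent given any finite initial part of $\Pi$. By martingale convergence, the same holds given $\Pi$.

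Since $\nabla F(\hat x)=L\hat x-\frac{C}{2MnD}\sum_iS_i$ and $\hat x$ is a function of $\Pi$,
\[
D^2\,\E\|\nabla F(\hat x)\|^2\ge\frac{C^2}{4M^2n^2}\sum_{i=1}^n\E\|S_i-\E(S_i\mid\Pi)\|^2 .
\]
The worst-case error is at least this average for every $M$. Apply \eqref{one} and let $M\to\infty$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t5}}\label{pt5}

We use a packing argument in the manner of \cite{HT}. Fix an integer $k\ge1$, and put $P=\lceil2e^{k\varepsilon_1}\rceil$, $h=C/L$ and $\Xi=\{0,\dots,P\}$. Let $\mathbf e$ be the first coordinate vector, and let $H$ be the segment from $0$ to $(P+1)h\mathbf e$. Define $\psi_0=0$, $\psi_j(t)=\max\{-C/2,\min\{C/2,L(t-jh)\}\}$ for $j\ge1$, and
\[
\ell_i(x,j)=\frac L2\operatorname{dist}(x,H)^2+\int_0^{x^{(1)}}\psi_j(t)\,dt .
\]
These losses are convex and separable across coordinates. The function $\psi_j$ varies only on $I_j=(jh-h/2,jh+h/2)$, where the first term does not depend on $x^{(1)}$. So the gradients are $L$-Lipschitz. Any change of one sample gives an adjacent dataset.

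In instance $j\ge1$, Agent 1 holds $k$ copies of $j$, and all other samples in the network are $0$. Then $F$ is minimized at $jh\mathbf e$, and $\|\nabla F(x)\|\ge L\operatorname{dist}(x,H)$. By convexity, $\|\nabla F(x)\|\le a\le1$ implies $F(x)-F^*\le Aa$ with $A=(P+1)h+1/L$. So Assumption~\ref{a3} holds with $J=q=1$. Put $\alpha=kC/(2nD)$. For large $D$ we have $F(0)-F^*\le\alpha Ph\le\Delta$. Moreover, $\|\nabla F(x)\|\ge\alpha$ whenever $x^{(1)}\notin I_j$.

Run any private protocol on the all-zero datasets. The intervals $I_j$ are disjoint, so $\p(\hat x^{(1)}\in I_j)\le1/P$ for some $j$. Applying the privacy inequality $k$ times shows that on instance $j$ this probability is at most $e^{k\varepsilon_1}/P\le1/2$. Hence
\[
D^2\,\mathfrak R_D(1,A,1)\ge\frac{D^2\alpha^2}2=\frac{k^2C^2}{8n^2}
\]
for large $D$. Choose $k$ so that the right side is at least $B$. \hfill$\blacksquare$

\end{document}
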